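\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bk}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Sparse Programming Meets the Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Frank-Wolfe, matching pursuit and boosting build a solution from few atoms, and a counting argument limits how fast any such method can converge. In dimension $d$, halving the error takes roughly $d/h$ atoms or more, where $h$ is the metric entropy of the atom set. When there are exponentially or infinitely many atoms, this bound and the known general upper bounds can differ by a factor of $d$.

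We show that counting is the only obstruction to a linear rate. For \emph{every} atom set in $\R^d$, the number of atoms needed to halve the error is, up to logarithmic factors, the largest ratio of dimension to metric entropy among its orthogonal projections. Here coefficients may be quasi-polynomially large, and entropy is measured at correspondingly small scales. For centrally symmetric sets the same ratio governs convex combinations locally. If the atom set has an irreducible symmetry group, no projection is needed and $d/h$ itself is attained.

The main tool is a Bogolyubov theorem in $\R^d$ with nearly linear codimension and only polylogarithmically many summands. We prove it by showing that Fisher information decays geometrically under convolution.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction \& Related Work}

Many algorithms in statistics and machine learning solve a high-dimensional problem by adding one atom at a time. Examples include the Frank-Wolfe method \citep{fw,jaggi}, matching pursuit \citep{mallat} and forward greedy selection \citep{ssz}. After $k$ steps, each holds a combination of at most $k$ points from an atom set $T\subset\R^d$. A basic question is when the error of such a combination can decay like $e^{-k/K}$, and how the rate $K$ depends on $T$.

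\citet{vijaykumar} obtained lower bounds for individual domains from the counting argument of Maurey \citep{pisier81}. One atom carries about $\log N(T,\delta)$ nats of information, where $N$ is the covering number, and halving the error in $d$ dimensions takes about $d$ nats. So, up to logarithms,
\begin{equation}\label{eq:count}
K\gtrsim d/\log N(T,\delta).
\end{equation}
This gives $d$ for the $\ell^1$ ball and for random polytopes, and $mn/(m+n)$ for the nuclear norm ball. It also shows that a dimension-free rate requires an atom set with nearly as much entropy as its convex hull. That work leaves open whether there are obstructions which entropy does not detect.

The answer is known for small atom sets. The orthogonal greedy algorithm converges at the rate of the entropy numbers of the convex hull \citep{siegelxu,lisiegel}, which matches \eqref{eq:count} when $\log N(T,\delta)$ is logarithmic. This guarantee does not improve when each atom carries more information, and at high accuracy it is no better than Carath\'eodory's bound of $d+1$ atoms. Linear rates for polytopes \citep{lj,garberhazan,garber} are stated in terms of condition numbers and facial structure, and do not address \eqref{eq:count}. Counting bounds are attained by random dictionaries \citep{vst}, and on algebraic varieties the corresponding question can be studied through tangent spaces and generic ranks \citep{bt}. For a general large atom set, such as the vertex set of a combinatorial polytope or a class of weak learners, we know of no earlier converse. The difficulty is that entropy only counts the combinations of $k$ atoms. It does not say that they spread out, much less that they approach \emph{every} target.

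Here we prove a converse for all atom sets. One correction is needed: the bound \eqref{eq:count} must be applied to every orthogonal projection $P_ET$. Put
\[
\rho(T,\delta)=\sup_{E\neq\{0\}}\frac{\dim E}{\log N(P_ET,\delta)},
\]
and let $K(T,M)$ be the number of atoms needed to approximate every point of the unit ball within $1/2$, using coefficients of $\ell^1$ norm at most $M$. With $L=\log(d/\delta)$ and a universal constant $C$, we show that
\begin{equation}\label{eq:main}
K(T,M)\gtrsim\frac{\rho(T,1/(8M))}{\log(2M)},
\qquad
K\big(T,e^{CL^2}\big)\le L^{C}\rho(T,\delta).
\end{equation}
The first inequality is the counting argument. The second is our main result.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Atoms & Dimension & Entropy & Atoms per halving\\ \hline\hline
Vertices of the $\ell^1$ ball & $d$ & $1$ & $d$\\ \hline
Vertices of the cube & $d$ & $d$ & $1$\\ \hline
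Rank-one matrices & $mn$ & $m+n$ & $mn/(m+n)$\\ \hline\hline
Degree-$r$ phases on $\mathbb F_2^n$ & $2^n$ & $\binom{n}{\le r}$ & $2^n/\binom{n}{\le r}$ *\\ \hline
Any finite irreducible orbit & $d$ & $\log\#T$ & $d/\log\#T$ *\\ \hline
Any set & $d$ & arbitrary & $\rho$ *\\ \hline
\end{tabular}
\vspace{1em}
\caption{\label{tab}Matching upper and lower bounds, up to logarithmic factors in the dimension and the resolution, in the sense of \eqref{eq:main}. The first three rows are elementary. Stars mark upper bounds proved here.}
\end{table}

\subsection{Discussion of Results}
By \eqref{eq:main}, a family of atom sets has a polylogarithmic rate at some quasi-polynomial budget if and only if its ratio $\rho$ is polylogarithmic at some quasi-polynomially small scale. In this sense the necessary condition of \citet{vijaykumar} for a dimension-free rate is also sufficient. A polynomial budget is enough if one accepts an extra factor $d^{c}$ in the number of atoms, for any fixed $c>0$. Table \ref{tab} lists some special cases.

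Two qualifications should be kept in mind. First, we bound the number of atoms and place no restriction on computation, as in the sparse programming model of \citet{vijaykumar}. The number of linear oracle calls is a different quantity. Two atoms represent any point of a strongly convex set, yet deterministic oracle methods have no dimension-free linear rate there \citep{grimmer}. Second, the budget is larger than $1$. For convex weights, the theorem determines the complexity of covering a small ball, and bounds the rate at interior targets after a burn-in (Corollary \ref{cor:convex}). A global converse for convex weights is false (Example \ref{ex:convex}).

The central step of the proof is a result on sumsets. Suppose a subset of $[0,1]^n$ has volume $e^{-\Delta}$. We show that sums and differences of polylogarithmically many of its points approximate, to any inverse polynomial accuracy, a ball in a subspace whose codimension is $\Delta$ times a polylogarithm (Theorem \ref{thm:bog} and Corollary \ref{cor:sets}). This is a Euclidean relative of the polynomial Bogolyubov conjecture. In $\mathbb F_2^n$, \citet{sanders} obtained codimension $O(\Delta^4)$ with four summands, and \citet{hkl} obtained $O(\Delta^3)$ with four and $O(\Delta^2)$ with eight. \citet{ggmt} obtained $O(\Delta)$ with $\Delta^{O(1)}$ summands. We need the case $\Delta=n/\mathrm{polylog}(n)$, where bounds of those shapes would be vacuous or too costly. The inverse theorem of \citet{hochman} describes convolutions in $\R^d$, but treats $d$ as fixed. The closest result in spirit is the reverse Minkowski theorem of \citet{rsd}, by which volume bounds over all projections determine the covering radius of a lattice up to logarithms. Our sets have no group structure.

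\section{Preliminaries}\label{sec:prelim}

Throughout, $T$ is a nonempty compact subset of the Euclidean unit ball $B\subset\R^d$, and $T=-T$. Since coefficients may be negative, adding $-T$ to an atom set changes nothing in the next two definitions.

\begin{definition}
The \emph{$k$-span with budget $M$} is
\[
\vspan_k(T,M)=\Big\{\sum_{i=1}^k\lambda_it_i \;\Big|\; t_i\in T,\ \sum_{i=1}^k|\lambda_i|\le M\Big\}.
\]
\end{definition}

Let $\conv_k(T)$ be the set of convex combinations of $k$ atoms. Unused weight can be split between $t_1$ and $-t_1$, so
\begin{equation}\label{eq:spanconv}
\conv_k(T)\subset\vspan_k(T,1)\subset\conv_{k+1}(T).
\end{equation}

\begin{definition}
The \emph{halving complexity} $K(T,M)$ is the least $k$ for which $B\subset\vspan_k(T,M)+\frac12B$, or $\infty$ if there is no such $k$.
\end{definition}

Applying the definition repeatedly to the residual gives linear convergence.

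\begin{lemma}\label{lem:iterate}
If $K(T,M)\le k$, then every $x\in\R^d$ is within $2^{-j}|x|$ of $\vspan_{jk}(T,2M|x|)$, for each $j\ge1$.
\end{lemma}

In particular, for any $1$-Lipschitz objective, some combination of $k\lceil\log_2(1/\eps)\rceil$ atoms exceeds the optimal value over $\conv(T)$ by at most $\eps$.

\begin{definition}
Let $N(T,\delta)$ be the least number of closed balls of radius $\delta$ that cover $T$. The \emph{entropy ratio} $\rho(T,\delta)$ is the supremum of $\dim E/\log N(P_ET,\delta)$ over all nonzero subspaces $E$.
\end{definition}

The ratio is infinite exactly when $T$ lies within $\delta$ of a hyperplane through the origin. If it is finite and $\delta\le1/2$, then $\delta B\subset\conv(T)\subset B$, so it matters little whether targets are drawn from $B$ or from $\conv(T)$. In that case $2\le N(P_ET,\delta)\le(3/\delta)^{\dim E}$, and hence
\begin{equation}\label{eq:rhorange}
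1/\log(3/\delta)\le\rho(T,\delta)\le 2d.
\end{equation}
Also $\rho(P_ET,\delta)\le\rho(T,\delta)$, where $P_ET$ is viewed as a subset of $E$.

The following bound is the argument of \citet{vijaykumar}, applied to a projection. We include a proof in Appendix \ref{app:two}.

\begin{proposition}\label{prop:lower}
For every $M\ge1$,
\[
K(T,M)\gtrsim\frac{\rho(T,1/(8M))}{\log(2M)}.
\]
\end{proposition}

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$. The letter $C$ stands for a large universal constant whose value may vary, and $c$ for a small one. The Euclidean norm is $|x|$, and $\norm{F}=(\E|F|^2)^{1/2}$ for a random vector $F$. The letters $g,g'$ denote standard Gaussian vectors, independent of everything introduced before them. Appendix \ref{app:glossary} collects the remaining notation.

\section{Upper Bounds}\label{sec:upper}

We now state the converse to Proposition \ref{prop:lower}. Proofs not given in this section are in Appendix \ref{app:three}.

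\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\delta\le1/2$, and put $L=\log(d/\delta)$. For every integer $q$ with $1\le q\le\lceil\log_2d\rceil$,
\[
K\big(T,(d/\delta)^{Cq}\big)\le d^{2/q}L^{C}\rho(T,\delta).
\]
In particular, $K(T,e^{CL^2})\le L^C\rho(T,\delta)$.
\end{theorem}

The proof has two steps. The first shows that few atoms can match any target in most coordinates.

\begin{proposition}[A large projection]\label{prop:proj}
Let $T\subset\R^n$ have $\rho=\rho(T,\delta)<\infty$, let $\delta,\theta,\eta\in(0,1/2]$, and put $\Lambda=\log(n/(\theta\delta))$. There are a subspace $F$ with $\dim F\ge(1-\theta)n$ and a Borel map $\psi:F\to\R^n$ such that, for all $x\in F$,
\[
\psi(x)\in\vspan_{k_0}(T,M_0|x|),\qquad |P_F\psi(x)-x|\le\eta|x|.
\]
Here $k_0\lesssim\rho\,\theta^{-2}\Lambda^3(\Lambda+\log(1/\eta))$ and $M_0=(n/(\theta\delta))^{C}$.
\end{proposition}

The map $\psi$ is matching pursuit on differences of atoms, run after a change of inner product and a projection. The change of inner product is an information-theoretic version of the scaling of \citet{forster}.

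Proposition \ref{prop:proj} says nothing about the component of $\psi(x)$ orthogonal to $F$, which may be larger than $x$. Correcting that component with more atoms disturbs the coordinates in $F$ again. Nesting such corrections multiplies their costs, and loses a power of $d$. The second step removes the unwanted component.

\begin{proposition}[A large section]\label{prop:sec}
Let $T\subset\R^n$ have $\rho=\rho(T,\delta)<\infty$, let $\delta,\theta,\eta\in(0,1/2]$, and put $\Lambda_1=\log(n/(\theta\delta\eta))$. There is a subspace $H$ with $\dim H\ge(1-\theta)n$ such that every $x\in H$ is within $\eta|x|$ of $\vspan_{k_1}(T,M_1|x|)$. Here $k_1\lesssim\rho\,\theta^{-2}\Lambda_1^{16}$ and $M_1=(n\Lambda_1/(\theta\delta))^C$.
\end{proposition}

This is deduced from Proposition \ref{prop:proj} and the sumset theorem of Section \ref{sec:sums}. Note that $M_1$ depends only polylogarithmically on $1/\eta$. This is what allows the costs of successive corrections to add.

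\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $\rho(T,\delta)<\infty$. Set $\theta=d^{-1/q}/2$ and $\eta=(d/\delta)^{-aq}$, where $a$ is a large constant.

Put $E_1=\R^d$. As long as $E_i\ne\{0\}$, apply Proposition \ref{prop:sec} to $P_{E_i}T\subset E_i$. Call the resulting subspace $H_i$, and put $E_{i+1}=E_i\cap H_i^\perp$. Since $\dim E_{i+1}\le\theta\dim E_i$, we have $E_{p+1}=\{0\}$ for some $p\le q$. In each application $\Lambda_1\lesssim aqL\lesssim aL^2$. We may therefore use common values
\[
k_1\lesssim d^{2/q}(aL^2)^{16}\rho(T,\delta),\qquad 1+M_1\le(ad/\delta)^{C},
\]
with constants independent of $a$. Since $d/\delta\ge4$, we can fix $a$ so that $q\eta(1+M_1)^q\le1/2$.

Given $x\in B$, put $r_p=x$. For $i=p,p-1,\ldots,1$, approximate $P_{H_i}r_i$ by atoms of $P_{E_i}T$ and lift these atoms to $T$. This gives $s_i\in\vspan_{k_1}(T,M_1|r_i|)$ with
\[
|P_{E_i}s_i-P_{H_i}r_i|\le\eta|r_i|.
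\]
Put $r_{i-1}=r_i-s_i$. Then $|r_{i-1}|\le(1+M_1)|r_i|$. Since $P_{E_i}=P_{E_{i+1}}+P_{H_i}$, we also have
\[
|P_{E_i}r_{i-1}|\le|P_{E_{i+1}}r_i|+\eta|r_i|.
\]
Summing over $i$ gives $|r_0|\le q\eta(1+M_1)^q\le1/2$. Finally, $x-r_0=\sum_is_i$ uses at most $qk_1$ atoms and has budget at most $q(1+M_1)^q\le(d/\delta)^{Cq}$.
\end{proof}

\subsection*{Convex weights}
The theorem has the following form in the setting of Frank-Wolfe. As in \citet{vijaykumar}, the \emph{compressibility} $c(T,\eps)$ is the least $j$ with $\conv(T)\subset\conv_j(T)+\eps B$.

\begin{corollary}\label{cor:convex}
Suppose $\rho(T,\delta)<\infty$, and let $M=e^{CL^2}$ and $k=K(T,M)\le L^C\rho(T,\delta)$ be as in Theorem \ref{thm:main}. Let $0<\eps\le1/2$ and $0<\gamma<1$.
\begin{enumerate}
\item If $\conv_j(T)+\eps B$ contains any ball of radius $2\eps$, then
\[
j\gtrsim\rho(T,\eps/4)/\log(1/\eps).
\]
\item If $j>k\lceil\log_2(1/\eps)\rceil$, then $\conv_j(T)+\eps B$ contains $B/(2M)$.
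\item If $j>c(T,\gamma/(2M))+k\lceil\log_2(1/\eps)\rceil$, then $\conv_j(T)+\eps B$ contains $(1-\gamma)\conv(T)$.
\end{enumerate}
\end{corollary}

The first term in (3) is a burn-in that does not depend on $\eps$. The next example shows that entropy ratios cannot bound the compressibility itself.

\begin{example}[No global converse]\label{ex:convex}
Let $B_1$ be the $\ell^1$ ball and $T=\{x\in B_1:\max_i|x_i|\ge1/2\}$. Then $\conv(T)=B_1$ and $T\supset\frac34e_1+\frac14B_1$. Hence $N(A\conv(T),\eps)\le N(AT,\eps/4)$ for every linear map $A$ and every $\eps$. No image has an entropy gap at any scale.

Now take a convex combination of at most $d/4$ atoms, and delete the largest coordinate of each atom from the index set. On the remaining indices the combination has $\ell^1$ norm at most $1/2$, whereas $(1/d,\ldots,1/d)$ has $\ell^1$ norm at least $3/4$. Thus $c(T,1/(5\sqrt d))>d/4$. By contrast, two atoms with budget $4$ represent every point of $B_1$ exactly.
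\end{example}

\subsection*{Atom sets with symmetries}
In general the supremum over projections cannot be dropped.

\begin{example}[Projections are needed]
In $\R^m\times\R^m$, let $T$ consist of the unit sphere of the first factor and the signed basis vectors of the second. For $\delta\le1/4$ we have $2m/\log N(T,\delta)\lesssim1$. Projecting onto the second factor gives $\rho(T,\delta)\ge m/\log(2m+1)$.
\end{example}

When the atom set has no preferred subspace, the original bound \eqref{eq:count} is already tight.

\begin{corollary}\label{cor:sym}
Suppose $T$ is invariant under a group of orthogonal maps that acts irreducibly on $\R^d$. With $\delta$ and $L$ as in Theorem \ref{thm:main},
\[
K\big(T,e^{CL^2}\big)\le L^C\,\frac{d}{\log N(T,\delta)}.
\]
If moreover the points of $T$ are more than $2\delta$ apart, then $K(T,e^{CL^2})$ equals $d/\log\#T$ up to a factor $L^{C}$.
\end{corollary}

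\begin{example}[Weighted votes]
Let $\mathcal C$ be a nonempty class of functions $\mathbb F_2^n\to\{\pm1\}$ that is closed under negation, under translation of the input, and under multiplication by parities. These operations span all linear maps of $\R^{2^n}$, so they act irreducibly. Apply Corollary \ref{cor:sym} to $T=2^{-n/2}\mathcal C$ with $\delta=2^{-n/2-1}$, and then Lemma \ref{lem:iterate} with $j=2n$. Every function $\mathbb F_2^n\to[-1,1]$ is then uniformly within $2^{-n}$ of a linear combination of
\[
\mathrm{poly}(n)\cdot\frac{2^n}{\log\#\mathcal C}
\]
members of $\mathcal C$, with budget $2^{O(n^2)}$. At this budget the count is optimal up to $\mathrm{poly}(n)$. In particular, every Boolean function is a weighted majority of that many members. One may take $\mathcal C$ to be the phases $(-1)^{p}$ of all polynomials $p$ of degree at most $r$, for any $r\ge1$.
\end{example}

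\section{Sums of Dense Sets}\label{sec:sums}

This section proves the sumset theorem behind Proposition \ref{prop:sec}. It does not use the results above.

Call a random vector in $\R^n$ \emph{smoothed} if it has the form $X_0+g$ with $\E|X_0|^2<\infty$. Let $h$ denote differential entropy. If $Y$ has a positive $C^1$ density $p$ and $H$ is a subspace, the \emph{score along $H$} is $P_H\nabla\log p(Y)$, and the \emph{Fisher information along $H$} is
\[
J_H(Y)=\E|P_H\nabla\log p(Y)|^2.
\]
We write $J_u$ when $H$ is spanned by a unit vector $u$. We write $J_H(Y\mid U)$ for the average of $J_H$ over the conditional laws of $Y$ given $U$. The standard identities that we use are stated in Appendix \ref{app:tech}.

\begin{theorem}\label{thm:bog}
Let $X$ be a smoothed random vector in $\R^n$, let $\ell\ge1$ be an integer, and put
\[
\Delta=h(X+2^{\ell/2}g')-h(X).
\]
There are a subspace $H$ of codimension at most $512\ell^4\Delta$ and an integer $k\lesssim\ell^2$ such that the sum $Y$ of $k$ independent copies of $X$ satisfies
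\[
J_H(Y)\le 4n2^{-\ell}.
\]
Consequently, if $\mathcal G$ is a Borel set with $\Prob(Y\in\mathcal G)\ge3/4$, then $\mathcal G-\mathcal G$ contains every $x\in H$ with $|x|\le2^{\ell/2}/(4\sqrt n)$.
\end{theorem}

Fix $\kappa=1/(256\ell^3)$. Given a subspace $H$, define
\[
W_0=X,\qquad W_j=X+\sqrt{\kappa2^j}\,P_Hg'\quad(1\le j\le\ell).
\]
We first discard a few directions, so that each $W_j$ is somewhat smoother than its Gaussian noise alone would make it.

\begin{lemma}\label{lem:regular}
There is a subspace $H$ of codimension at most $2\ell\Delta/\kappa$ such that
\begin{equation}\label{eq:regular}
J_u(W_j)\le2^{-j}\quad\text{for all unit vectors $u\in H$ and all $0\le j\le\ell$.}
\end{equation}
\end{lemma}

\begin{proof}
The case $j=0$ holds because $X$ is smoothed. Put $\Theta(H)=\sum_{j=1}^\ell(h(W_j)-h(X))$. Adding an independent vector cannot decrease entropy. So each term is monotone in $H$, and $0\le\Theta(H)\le\ell\Delta$.

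Start with $H=\R^n$. If \eqref{eq:regular} fails for some $u$ and $j$, replace $H$ by $H\cap u^\perp$. By \eqref{eq:debruijn}, the $j$th term of $\Theta$ falls by at least $\frac12\kappa2^jJ_u(W_j)>\kappa/2$. This can happen at most $2\ell\Delta/\kappa$ times.
\end{proof}

The main step turns this small gain at each scale into geometric decay.

\begin{lemma}\label{lem:contract}
Assume \eqref{eq:regular}, and put $\gamma=1/(64(\ell+2))$. If $Y$ is smoothed and independent of $X$, then
\[
J_H(Y+X)\le(1-\gamma)J_H(Y)\qquad\text{or}\qquad J_H(Y)\le4n2^{-\ell}.
\]
\end{lemma}

The idea is as follows. If the Fisher information barely drops, then the score of $Y$ can be recovered from $Y+X$. Averaging the estimator over $X$ gives an approximation to the score with a small gradient. We want to repeat this at larger and larger scales, but a little more Gaussian noise could make the score impossible to recover. To prevent this, we reveal a noisy copy of the current approximation as side information. Since its gradient is small, this adds little Fisher information. After $\ell$ scales the score is close to a function with almost no gradient, and integration by parts shows that it must be small. The use of Gaussian side information is borrowed from stochastic localization \citep{eldan,eam}. Here it is applied to nonlinear functions, chosen afresh at each scale.

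\begin{proof}
Let $s$ be the score of $Y$ along $H$, and put $J=\norm s^2=J_H(Y)$. Suppose that the first alternative fails. By Lemma \ref{lem:fisher},
\begin{equation}\label{eq:recover}
\norm{s-\E[s\mid Y+X]}^2\le\gamma J.
\end{equation}

We construct random vectors $U_0,\ldots,U_\ell$ and functions $f_0,\ldots,f_\ell$. Each $f_j(y,u)$ is bounded, Borel and $H$-valued, and is $C^1$ in $y$ with bounded derivative. Write $F_j=f_j(Y,U_j)$. Write $\nabla f_j$ for the derivative in $y$ along $H$, and $|\nabla f_j|$ for its Frobenius norm. The construction will satisfy:
\begin{enumerate}
\item[(a)] $\norm{F_j}^2\le J$ and $\E|\nabla f_j(Y,U_j)|^2\le2^{-j}J$;
\item[(b)] $J_H(Y\mid U_j)\le(1+j/\ell)J$;
\item[(c)] $\norm{F_j-s}\le\big(\sqrt{(j+2)\gamma}+j/(8\ell)\big)\sqrt J$.
\end{enumerate}

\emph{Smoothing.} Let $\Psi(z,u)$ be bounded, Borel and $H$-valued, and put $f(y,u)=\E\Psi(y+W_j,u)$. Since $W_j$ is smoothed, $f$ has the regularity just described. If $q_j$ is the density of $W_j$ and $v\in H$ is a unit vector, then each coordinate of $f$ satisfies
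\[
\partial_vf^{i}(y,u)=-\E\big[\Psi^{i}(y+W_j,u)\,\partial_v\log q_j(W_j)\big].
\]
Apply Cauchy-Schwarz and \eqref{eq:regular}, maximize over $v$, and then sum over $i$. This gives
\begin{equation}\label{eq:smooth}
|\nabla f(y,u)|^2\le2^{-j}\,\E|\Psi(y+W_j,u)|^2.
\end{equation}

\emph{The first scale.} Let $\bar s=s\mathbf 1\{|s|\le R\}$, with $R$ so large that $\norm{s-\bar s}^2\le\gamma J$. Let $U_0$ be trivial. Define $\Psi$ by $\Psi(Y+X)=\E[\bar s\mid Y+X]$, and put $f_0(y)=\E\Psi(y+X)$. Then (b) is trivial, and (a) follows from Jensen's inequality and \eqref{eq:smooth}. Since $s$ is a function of $Y$,
\begin{align*}
\norm{F_0-s}^2&\le\norm{\E[\bar s\mid Y+X]-s}^2\\
&=\norm{\E[\bar s-s\mid Y+X]}^2+\norm{\E[s\mid Y+X]-s}^2\le2\gamma J.
\end{align*}
This is (c).

\emph{Adding side information.} Suppose that step $j<\ell$ is complete, and put $\beta=2^j/\ell$. Let $\xi$ be a fresh standard Gaussian vector in $H$. For $0\le b\le\beta$ define
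\[
O_b=\sqrt b\,F_j+\xi,\qquad U^b=(U_j,O_b).
\]
The joint density of $(Y,U^b)$ is that of $(Y,U_j)$ times the Gaussian density at $o-\sqrt b f_j(y,u)$. So the conditional score of $Y$ gains the term $\sqrt b\,(\nabla f_j)^\top\xi$, which has mean zero given $(Y,U_j)$. By (a) and (b),
\begin{equation}\label{eq:cost}
J_H(Y\mid U^b)=J_H(Y\mid U_j)+b\,\E|\nabla f_j|^2\le\Big(1+\frac{j+1}{\ell}\Big)J\le2J.
\end{equation}

\emph{Recovery at the next scale.} Take fresh copies of $X$ and $g'$. Put $t=\kappa2^{j+1}$ and
\[
Z=Y+X,\qquad G=\sqrt t\,P_Hg',\qquad Z'=Z+G=Y+W_{j+1}.
\]
Consider the estimators $A_b=\E[F_j\mid Z,U^b]$ and $A_b'=\E[F_j\mid Z',U^b]$. Since $G$ is independent of $(Y,X,U^b)$, we also have $A_b=\E[F_j\mid Z',G,U^b]$. Hence
\[
\norm{F_j-A_b'}^2-\norm{F_j-A_b}^2=\norm{A_b-A_b'}^2.
\]
Apply the I-MMSE formula \eqref{eq:immse} once given $(Z',U_j)$ and once given $(Z',G,U_j)$, and subtract. We get
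\begin{align*}
\frac12\int_0^\beta\norm{A_b-A_b'}^2\,db
&=h(O_\beta\mid Z',U_j)-h(O_\beta\mid Z',G,U_j)\\
&=I(G;O_\beta\mid Z',U_j)\\
&\le I(G;Z',U^\beta)\\
&=h(Z'\mid U^\beta)-h(Z\mid U^\beta).
\end{align*}
The last equality uses the independence of $G$ and $(Z,U^\beta)$. Given $U^\beta$, the vector $Z$ is still smoothed. So Lemma \ref{lem:fisher} and \eqref{eq:cost} bound the last line by
\[
\tfrac t2J_H(Z\mid U^\beta)\le\tfrac t2J_H(Y\mid U^\beta)\le tJ.
\]
There is therefore some $b\in[0,\beta]$ with
\begin{equation}\label{eq:robust}
\norm{A_b-A_b'}^2\le\frac{2tJ}{\beta}=4\kappa\ell J=\frac{J}{64\ell^2}.
\end{equation}

Fix this $b$ and put $U_{j+1}=U^b$. Write $A_b'=\Psi(Y+W_{j+1},U_{j+1})$ with $\Psi$ bounded, and put $f_{j+1}(y,u)=\E\Psi(y+W_{j+1},u)$. Then $F_{j+1}=\E[A_b'\mid Y,U_{j+1}]$. Since $\norm{A_b'}\le\norm{F_j}$, property (a) follows from \eqref{eq:smooth}. Property (b) is \eqref{eq:cost}. For (c), orthogonality and \eqref{eq:recover} give
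\begin{align*}
\norm{A_b-s}^2&=\norm{\E[F_j-s\mid Z,U^b]}^2+\norm{\E[s\mid Z,U^b]-s}^2\\
&\le\norm{F_j-s}^2+\gamma J.
\end{align*}
Together with \eqref{eq:robust}, this yields
\[
\norm{F_{j+1}-s}\le\norm{A_b'-s}\le\sqrt{\norm{F_j-s}^2+\gamma J}+\frac{\sqrt J}{8\ell}.
\]
Now (c) follows from $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$, which holds for $x,y,z\ge0$.

\emph{Integration by parts.} Let $s_\ell$ be the conditional score of $Y$ along $H$ given $U_\ell$. Then $\E[s_\ell\mid Y]=s$ and $\norm{s_\ell}^2\le2J$. By (c), $\norm{F_\ell-s}\le\sqrt J/4$. Therefore
\[
\E\bk{F_\ell}{s_\ell}=J+\E\bk{F_\ell-s}{s_\ell}\ge J-\frac{\sqrt2}{4}J\ge\frac J2.
\]
We may integrate by parts in $y$, because $f_\ell$ and $\nabla f_\ell$ are bounded and $s_\ell$ is integrable. By (a),
\[
\E\bk{F_\ell}{s_\ell}=-\E\tr\nabla f_\ell(Y,U_\ell)\le\sqrt{n2^{-\ell}J}.
\]
Comparing the two displays gives $J\le4n2^{-\ell}$.
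\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bog}]
Take $H$ from Lemma \ref{lem:regular}. We have $J_H(X)\le n$, and adding a further copy of $X$ never increases $J_H$. By Lemma \ref{lem:contract}, the value $k=1+\lceil\ell/\gamma\rceil$ gives $J_H(Y)\le4n2^{-\ell}$.

Let $p$ be the density of $Y$, and let $x$ be as in the statement. The total variation distance between $Y$ and $Y+x$ is at most
\[
\frac12\int|\bk{x}{\nabla p}|\le\frac{|x|}2\sqrt{J_H(Y)}\le\frac14.
\]
So $\Prob(Y+x\in\mathcal G)\ge1/2$. With positive probability both $Y$ and $Y+x$ lie in $\mathcal G$, and hence $x\in\mathcal G-\mathcal G$.
\end{proof}

For sets, the theorem reads as follows. Here $kA$ is the $k$-fold Minkowski sum.

\begin{corollary}\label{cor:sets}
Let $A\subset[0,1]^n$ be compact with volume at least $e^{-\Delta}$, where $\Delta\ge1$. Let $0<\eps\le1/2$. There are an integer $k\lesssim\log^2(n/\eps)$ and a subspace $H$ of codimension $O(\Delta\log^4(n/\eps))$ such that every $x\in H$ with $|x|\le n^{-5/2}/4$ is within $\eps$ of $kA-kA$.
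\end{corollary}

\section{Conclusion}
The entropy lower bound for sparse programming, maximized over projections, determines the best linear rate for every atom set, up to logarithmic factors and a change of resolution. The atoms need no smoothness, randomness or algebraic structure. We have not optimized the power of the logarithm. We do not know whether a polynomial budget and a polylogarithmic loss can be had at the same time. It also remains to determine the atom sets on which the entropy rate can be reached efficiently.

\appendix

\section{Glossary of Notation}\label{app:glossary}

\begin{center}
\begin{tabular}{|cp{0.62\textwidth}|}\hline
$B$, $P_E$ & Euclidean unit ball; orthogonal projection onto $E$\\
$\vspan_k(T,M)$ & combinations of $k$ atoms with coefficient sum $\sum|\lambda_i|\le M$\\
$\conv_k(T)$ & convex combinations of $k$ atoms\\
$K(T,M)$, $c(T,\eps)$ & halving complexity; compressibility\\
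$N(T,\delta)$, $\rho(T,\delta)$ & covering number; entropy ratio\\ \hline\hline
$h$, $I(\cdot\,;\cdot)$ & differential entropy; mutual information (in nats)\\
$J_H$ & Fisher information along $H$\\
$|x|$, $\norm F$ & Euclidean or Frobenius norm; $L^2$ norm\\
$\mathrm{Id}$, $\preceq$ & identity matrix; semidefinite order\\ \hline
\end{tabular}
\end{center}

\section{Section 2 Proofs}\label{app:two}

\subsection{Proof of Proposition \ref{prop:lower}}
Let $k=K(T,M)<\infty$. Fix a subspace $E$ of dimension $n\ge1$, and put $N=N(P_ET,1/(8M))$. The unit ball of $E$ lies within $1/2$ of $\vspan_k(P_ET,M)$. If $N=1$, then by symmetry $P_ET\subset B/(8M)$, and this is impossible. So $N\ge2$.

Take a minimal cover of $P_ET$ with centers in the unit ball of $E$. Take also a $(1/8)$-net, in the $\ell^1$ norm, of the $\ell^1$ ball of radius $M$ in $\R^k$. It needs at most $(17M)^k$ points. Rounding the atoms and then the coefficients moves a point of $\vspan_k(P_ET,M)$ by at most $1/4$. So $(17MN)^k$ balls of radius $3/4$ cover the unit ball of $E$. Comparing volumes gives
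\[
n\log(4/3)\le k\,(\log N+\log(17M))\lesssim k\log(2M)\log N.
\]
Now take the supremum over $E$. \qed

\section{Section 3 Proofs}\label{app:three}

\subsection{Proof of Proposition \ref{prop:proj}}
Let $T_0\subset T$ be a finite $(\delta/2)$-net. Set
\[
\sigma=\frac{1600\,n}{\delta^2},\qquad\alpha=\frac{c_1\theta}{\rho\Lambda},\qquad\tau=\frac{c_2\sqrt{\alpha\theta}}{\Lambda},
\]
where $c_1,c_2$ are small constants. We have $\Lambda\ge1$. By \eqref{eq:rhorange}, $\alpha\le1$ and $\log(\sigma/\alpha)\le C\Lambda+\log(1/c_1)$.

\emph{Step 1: choosing an inner product.} For a positive definite matrix $S$, let
\[
\Phi(S)=\max_\mu I(V;S^{1/2}V+g),
\]
where $V$ has law $\mu$ on $T_0$. Choose $S$ to minimize $\Phi(S)-\frac\alpha2\log\det S$ over $0\prec S\preceq\sigma\,\mathrm{Id}$. A minimizer exists because $\Phi$ is continuous and nonnegative. Since $|V|\le1$, we have $\Phi(\alpha\,\mathrm{Id})\le\alpha/2$. Comparing $S$ with $\alpha\,\mathrm{Id}$ gives
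\begin{equation}\label{eq:capacity}
\Phi(S)\le\frac\alpha2\big(1+n\log(\sigma/\alpha)\big).
\end{equation}

Let $E$ be the kernel of $S-\sigma\,\mathrm{Id}$, and suppose $E\ne\{0\}$. Take a maximal subset of $P_ET_0$ whose points are more than $\delta/2$ apart. It is a $\delta$-net of $P_ET$, so its size $N$ satisfies $N\ge2$ and $\log N\ge\dim E/\rho$. Let $V$ be uniform on a set containing one preimage of each of these points. The possible values of $P_ES^{1/2}V=\sqrt\sigma P_EV$ are more than $20\sqrt n$ apart. So nearest-point decoding recovers $V$ unless $|g|\ge10\sqrt n$, which has probability at most $1/100$. Fano's inequality gives
\[
\Phi(S)\ge0.99\log N-0.06\ge\tfrac12\log N.
\]
Together with \eqref{eq:capacity}, and for $c_1$ small enough, this yields
\[
\dim E\le\rho\alpha\big(1+n\log(\sigma/\alpha)\big)\le\theta n/2.
\]
Put $F_0=E^\perp$ and $P=P_{F_0}$. Note that $P$ commutes with $S$.

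\emph{Step 2: stationarity.} The mutual information is strictly concave in $\mu$. Indeed, differential entropy is strictly concave, and distinct laws $\mu$ give distinct output densities. So the maximizing $\mu$ is unique. Let $V$ have this law, and put
\[
Y=S^{1/2}V+g,\qquad\Gamma=\E\Cov(V\mid Y).
\]
By Lemma \ref{lem:channel} and the envelope theorem of \citet{danskin}, the derivative of $\Phi$ at $S$ in a symmetric direction $R$ is $\frac12\tr(\Gamma R)$. If $R=PRP$, then small perturbations of $S$ along both $R$ and $-R$ are feasible. Hence $P\Gamma P=\alpha PS^{-1}P$. Since $\Gamma\preceq\mathrm{Id}$, the eigenvalues of $S$ on $F_0$ lie in $[\alpha,\sigma]$. Writing $D=PS^{1/2}$, we obtain
\[
D\Gamma D^\top=\alpha P.
\]

Let $V'$ be a conditionally independent copy of $V$ given $Y$, and put $w=D(V'-V)$. The map $y\mapsto\E[V\mid Y=y]$ has derivative $\Cov(V\mid Y=y)S^{1/2}$. Gaussian integration by parts therefore gives $\E[V'g^\top]=\Gamma S^{1/2}$. Since $\E[Vg^\top]=0$, we conclude that
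\begin{equation}\label{eq:coupling}
\E[w\,(Pg)^\top]=\alpha P,\qquad\E|w|^2=2\tr(D\Gamma D^\top)\le2\alpha n.
\end{equation}

\emph{Step 3: removing bad directions.} Let $\Omega$ be the set of unit vectors $u\in F_0$ such that
\[
|\bk u{Dz}|\le\tau\max(|Dz|,\sqrt\alpha)\quad\text{for all }z\in T_0-T_0.
\]
This set is compact and symmetric. If it is empty, put $F_1=F_0$. Otherwise consider the seminorm $|y|_\Omega=\max_{u\in\Omega}\bk uy$. By \eqref{eq:coupling}, $\E|w|_\Omega^2\le3\tau^2\alpha n$, and the linear part of the function $y\mapsto\E[w\mid Pg=y]$ is $y\mapsto\alpha y$. Lemma \ref{lem:pisier} and Jensen's inequality give
\[
\alpha\,\E|Pg|_\Omega\lesssim\Lambda\tau\sqrt{\alpha n},\qquad\text{so}\qquad(\E|Pg|_\Omega)^2\lesssim c_2^2\,\theta n.
\]
For $c_2$ small enough, Lemma \ref{lem:gordon} gives a subspace $F_1\subset F_0$ that is disjoint from $\Omega$ and has codimension at most $\theta n/2$ in $F_0$.

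\emph{Step 4: matching pursuit.} Put $\Pi=P_{F_1}D$ and $F=(\ker\Pi)^\perp$. Since $\Pi\Pi^\top=P_{F_1}SP_{F_1}$, we have $\dim F=\dim F_1\ge(1-\theta)n$ and
\[
\sqrt\alpha\,|P_Fv|\le|\Pi v|\le\sqrt\sigma\,|P_Fv|\quad\text{for all }v\in\R^n.
\]
Given $x\in F$, put $y_0=\Pi x\in F_1$. If $y_i=0$, stop. Otherwise $y_i/|y_i|\notin\Omega$. So we may take the first $z_i\in T_0-T_0$, in some fixed order, for which
\[
|\bk{y_i}{\Pi z_i}|>\tau|y_i|\max(|\Pi z_i|,\sqrt\alpha).
\]
In particular $|\Pi z_i|>\tau\sqrt\alpha$. Put $\lambda_i=\bk{y_i}{\Pi z_i}/|\Pi z_i|^2$ and $y_{i+1}=y_i-\lambda_i\Pi z_i$. Then
\[
|y_{i+1}|^2\le(1-\tau^2)|y_i|^2,\qquad|\lambda_i|\le|y_i|/(\tau\sqrt\alpha).
\]
Run at most $\lceil2\tau^{-2}\log(\sqrt{\sigma/\alpha}/\eta)\rceil$ steps, and put $\psi(x)=\sum_i\lambda_iz_i$. This map is Borel and satisfies $|P_F\psi(x)-x|\le\eta|x|$. Each step uses two atoms, and the total budget is at most $4\tau^{-3}\sqrt{\sigma/\alpha}\,|x|$. Since $1\le\tau^{-2}\lesssim\rho\,\theta^{-2}\Lambda^3$ and $\rho\le2n$, the bounds on $k_0$ and $M_0$ follow. \qed

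\subsection{Proof of Proposition \ref{prop:sec}}
Let $C_1\ge1$ be a large constant and $c_3$ a small one. Set
\[
\ell=\lceil C_1\Lambda_1\rceil,\qquad\theta'=c_3\theta/\ell^5,\qquad R=\sqrt{2^\ell/\theta'}.
\]
Apply Proposition \ref{prop:proj} with $\theta'$ in place of $\theta$ and $1/R$ in place of $\eta$. This gives $F,\psi,k_0$ and $M_0$. Let $G$ be $R$ times a standard Gaussian vector in $F$, and define the smoothed vector
\[
X=G+P_{F^\perp}\psi(G)+g.
\]
Since $X-\psi(G)=G-P_F\psi(G)+g$, we have $\E|X-\psi(G)|\le2\sqrt n$.

We first bound the quantity $\Delta$ of Theorem \ref{thm:bog}. Put $m=\dim F$. The vector $P_FX$ is Gaussian, and $P_{F^\perp}g$ is independent of $(G,P_Fg)$. By the chain rule,
\[
h(X)\ge\frac m2\log\big(2\pi e(R^2+1)\big)+\frac{n-m}2\log(2\pi e).
\]
Entropy is subadditive, and the Gaussian maximizes it for a given second moment. Since $\E|\psi(G)|^2\le M_0^2R^2n$, it follows that
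\begin{align*}
h(X+2^{\ell/2}g')\le{}&\frac m2\log\big(2\pi e(R^2+1+2^\ell)\big)\\
&+\frac{n-m}2\log\big(2\pi e(M_0^2R^2n+1+2^\ell)\big).
\end{align*}
Subtracting, and using $n-m\le\theta'n$ and $\Lambda_1\le\ell$, we obtain
\[
\Delta\le\frac{\theta'n}2\Big(1+\log(M_0^2R^2n+1+2^\ell)\Big)\le C\big(1+\log(1/c_3)\big)\,\theta'n\ell.
\]
Here $C$ depends on neither $C_1$ nor $c_3$. Fix $c_3$ so that $512\ell^4\Delta\le\theta n$. Theorem \ref{thm:bog} now gives a subspace $H$ with $\dim H\ge(1-\theta)n$, and an integer $k\lesssim\ell^2$.

Let $(G_i,X_i)$, for $i\le k$, be independent copies of $(G,X)$, and put $Y=\sum_iX_i$. By Markov's inequality, with probability at least $3/4$ we have both
\[
\sum_i|G_i|\le8kR\sqrt n\qquad\text{and}\qquad\Big|Y-\sum_i\psi(G_i)\Big|\le16k\sqrt n.
\]
So $Y$ lies with probability at least $3/4$ in the compact set
\[
\mathcal G=\vspan_{kk_0}\big(T,8kM_0R\sqrt n\big)+16k\sqrt n\,B.
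\]
By Theorem \ref{thm:bog}, $\mathcal G-\mathcal G$ contains every vector of $H$ of length $2^{\ell/2}/(4\sqrt n)$. After rescaling, every $x\in H$ is within $128kn2^{-\ell/2}|x|$ of
\[
\vspan_{2kk_0}\big(T,\;64knM_0|x|/\sqrt{\theta'}\big).
\]
For $C_1$ large enough the error is at most $\eta|x|$. The budget is at most $(n\Lambda_1/(\theta\delta))^C|x|$. Finally, $k_0\lesssim\rho\,(\theta')^{-2}\ell^4$, and so $2kk_0\lesssim\rho\,\theta^{-2}\Lambda_1^{16}$. \qed

\subsection{Proof of Corollary \ref{cor:convex}}
For (1), let $z$ be the center of the ball. Given $x\in B$, choose $p_\pm\in\conv_j(T)$ within $\eps$ of $z\pm2\eps x$. Then $(p_+-p_-)/(4\eps)$ is within $1/2$ of $x$. So $K(T,1/(2\eps))\le2j$, and Proposition \ref{prop:lower} applies.

Part (2) follows from Lemma \ref{lem:iterate} and \eqref{eq:spanconv}.

For (3), write $x\in\conv(T)$ as $p+e$. Here $p$ is a convex combination of $c(T,\gamma/(2M))$ atoms and $|e|\le\gamma/(2M)$. By (2), the vector $(1-\gamma)e/\gamma$ is within $\eps$ of a convex combination $p'$ of $k\lceil\log_2(1/\eps)\rceil+1$ atoms. Then $(1-\gamma)p+\gamma p'$ is within $\eps$ of $(1-\gamma)x$. \qed

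\subsection{Proof of Corollary \ref{cor:sym}}
Since $T$ is compact, we may assume that the group is closed. Let $Q$ be distributed according to its Haar measure, and let $E$ have dimension $n\ge1$. The symmetric matrix $\E P_{QE}$ commutes with the group. By irreducibility it equals $(n/d)\,\mathrm{Id}$.

Put $m=\lceil8(d/n)\log(2d)\rceil$. By Lemma \ref{lem:chernoff}, there are group elements $Q_1,\ldots,Q_m$ with $\sum_iP_{Q_iE}\succeq\mathrm{Id}$. Each set $P_{Q_iE}T$ is congruent to $P_ET$. Cover each of them minimally at scale $\delta'=\delta/(6d)$. Two points of $T$ that share a ball in all $m$ covers are at most $2\sqrt m\,\delta'\le\delta$ apart. Hence $N(T,\delta)\le N(P_ET,\delta')^m$, which gives
\[
\rho(T,\delta')\le\frac{9d\log(2d)}{\log N(T,\delta)}.
\]
Apply Theorem \ref{thm:main} at scale $\delta'$. If the points of $T$ are more than $2\delta$ apart, then $N(T,\delta)=\#T$. The matching lower bound then follows from Proposition \ref{prop:lower}, since the entropy ratio is at least $d/\log\#T$ at every scale. \qed

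\section{Proofs from Section 4}

\subsection{Proof of Corollary \ref{cor:sets}}
Put $\ell=\lceil C\log(n/\eps)\rceil$ and $\sigma=n^{-2}2^{-\ell/2}$. Let $Z$ be uniform on $A$, and put $X=Z/\sigma+g$. Then $h(\sigma X)\ge h(Z)\ge-\Delta$.

The vector $\sigma(X+2^{\ell/2}g')$ is $Z$ plus Gaussian noise with standard deviation at most $2n^{-2}$ in each coordinate. Compare each coordinate with the density proportional to $\exp(-n\operatorname{dist}(y,[0,1]))$. This bounds its entropy by $\log(1+2/n)+2/n\le4/n$. Hence $h(X+2^{\ell/2}g')-h(X)\le\Delta+4$.

Apply Theorem \ref{thm:bog} with $\mathcal G=\sigma^{-1}(kA)+2\sqrt{kn}\,B$, and multiply by $\sigma$. The radius becomes $n^{-5/2}/4$, and the error is at most $4\sigma\sqrt{kn}\le\eps$. \qed

\section{Technical Lemmas}\label{app:tech}

The following known results are used above.

\subsection{Information Lemmas}

\begin{lemma}[\citealp{stam,blachman}]\label{lem:fisher}
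Let $Y$ have score $s$ along $H$, with $J_H(Y)<\infty$. Let $W$ be independent of $Y$, and suppose that one of $Y,W$ is smoothed. Then the score of $Y+W$ along $H$ is $\E[s\mid Y+W]$, so that
\[
J_H(Y)-J_H(Y+W)=\norm{s-\E[s\mid Y+W]}^2\ge0.
\]
If $Y$ is smoothed, then $J_H(Y)\le\dim H$, and $Y_t=Y+\sqrt t\,P_Hg'$ satisfies de Bruijn's identity $\frac{d}{dt}h(Y_t)=\frac12J_H(Y_t)$. In particular,
\begin{equation}\label{eq:debruijn}
\tfrac t2J_H(Y_t)\le h(Y_t)-h(Y)\le\tfrac t2J_H(Y).
\end{equation}
\end{lemma}

\begin{lemma}[\citealp{gsv,pv}]\label{lem:channel}
Let $V$ be a bounded random vector, let $U$ be any random vector, and let $\xi$ be a standard Gaussian vector independent of $(V,U)$. Put $O_b=\sqrt b\,V+\xi$. Then
\begin{equation}\label{eq:immse}
h(O_\beta\mid U)-h(\xi)=\frac12\int_0^\beta\norm{V-\E[V\mid U,O_b]}^2\,db.
\end{equation}
For $S\succ0$, the gradient of $S\mapsto I(V;S^{1/2}V+\xi)$ is $\frac12\E\Cov(V\mid S^{1/2}V+\xi)$. For laws on a fixed finite set, this gradient is jointly continuous in $S$ and the law.
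\end{lemma}

\subsection{Geometric Lemmas}

\begin{lemma}[{\citealp[Theorem 2.5]{pisier89}}]\label{lem:pisier}
Let $|\cdot|_*$ be a seminorm on $\R^n$, and let $\varphi:\R^n\to\R^n$ be bounded and measurable. Put $A=\E[\varphi(g)g^\top]$. Then
\[
(\E|Ag|_*^2)^{1/2}\lesssim(1+\log n)\,(\E|\varphi(g)|_*^2)^{1/2}.
\]
\end{lemma}

This is the bound on the $K$-convexity constant, applied to the quotient of $\R^n$ by the null space of the seminorm.

\begin{lemma}[\citealp{gordon}]\label{lem:gordon}
Let $\Omega$ be a nonempty, closed, symmetric set of unit vectors in $\R^n$, and put $\omega=\E\max_{u\in\Omega}\bk ug$. Then some subspace of codimension at most $4\omega^2$ is disjoint from $\Omega$.
\end{lemma}

\begin{proof}
Gordon's inequality states that an $m\times n$ standard Gaussian matrix $G$ satisfies $\E\min_{u\in\Omega}|Gu|\ge m/\sqrt{m+1}-\omega$. This is positive for $m=\lfloor2\omega^2\rfloor+1$, so the kernel of some such matrix misses $\Omega$. Since $\omega^2\ge2/\pi$, we have $m\le4\omega^2$.
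\end{proof}

\begin{lemma}[\citealp{tropp}]\label{lem:chernoff}
Let $P_1,\ldots,P_m$ be independent random orthogonal projections in $\R^d$ with $\sum_i\E P_i=\mu\,\mathrm{Id}$. Then $\sum_iP_i\succeq\frac\mu2\,\mathrm{Id}$ with probability at least $1-de^{-\mu/8}$.
\end{lemma}

\end{document}
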